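\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Bayesian Network Classifiers of Bounded Tree-Width:\\ OBDD Approximation with a Fixed Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian network classifier of tree-width $k$ on $n$ variables is known to have an approximate ordered binary decision diagram (OBDD) of size polynomial in $n^k$. We remove $k$ from the exponent. If the conditional probabilities are at least $\lambda$, then error $\varepsilon$ under the input distribution is achieved with size $K(k,\lambda,\varepsilon)\,n^{3/2}\log n$, for every prior and every bit-precision. This also gives multiplicative error when the acceptance probability is bounded below, and we show that otherwise size $n^{\Omega(k)}$ can be necessary. Without the bound $\lambda$, size $O(n^{3/2}\log n)$ still gives nearly optimal accuracy for every prior and small error for most priors. This holds even for planar and minor-free networks of bounded in-degree. Finally, structured d-DNNF achieve multiplicative error with size $2^k$ times a fixed polynomial, with no additional assumption.
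\end{abstract}

\section{Introduction}

A polynomial threshold function (PTF) is a Boolean function given by the sign of a real polynomial. Following Makowsky and Meer~\cite{MM}, one can regard the polynomial as sparse if its terms form a hypergraph of small tree-width. Chubarian, Joyce and Tur\'an~\cite{CJT} study PTF under this restriction. Their main example is the \emph{Bayesian network classifier (BNC)}. Its log-odds is a sum with one summand for each variable, and that summand depends only on the variable and its parents~\cite{VBL}.

These polynomials have more structure than their tree-width shows, because each summand is a conditional log-likelihood ratio. We prove that a random small fraction of the summands can be deleted with little effect on the posterior probability of the class. Such a deletion can reduce the path-width from $k\log n$, or even from $\sqrt n$, to a constant. This leads to smaller decision diagrams.

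\medskip

{\bf Approximate OBDD as Explanations} Chan and Darwiche~\cite{CD} proposed compiling a classifier into an OBDD, on which questions about its decisions can be answered efficiently. Exact OBDD can be exponentially large already for linear threshold functions~\cite{HTKY}, and recent exact compilers also have exponential worst-case bounds~\cite{ZD}.

The compilation theorem of~\cite[Theorem~4]{CJT}, which comes from~\cite{CT} and builds on the knapsack counting algorithm of~\cite{GKMSVV}, avoids this by approximation. It states that a BNC of tree-width $k$ with $q$-bit non-zero probabilities has an OBDD of size
\begin{equation}\label{eq:old}
\poly(n^k,q,1/\varepsilon)
\end{equation}
with multiplicative error $\varepsilon$ under its input distribution. We know of no later improvement. The question considered here is whether $k$ has to appear in the exponent of $n$.

\medskip

{\bf A Fixed Exponent} Our main result, Theorem~\ref{thm:main}, gives size
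\[ K(k,\lambda,\varepsilon)\; n^{3/2}\log n \]
for additive error $\varepsilon$, where $\lambda$ is a lower bound on the conditional probabilities. The size does not depend on $q$ or on the prior, and the construction takes time $K\cdot\poly(n,q)$. If the classifier accepts with probability at least $\rho$, then replacing $\varepsilon$ by $\varepsilon\rho$ gives the multiplicative guarantee of (\ref{eq:old}). The constant $K$ is large, and we do not know whether its dependence on $\lambda$ is necessary.

\medskip

{\bf Networks of Unbounded Tree-Width} Theorem~\ref{thm:post} needs no bound $\lambda$, and it replaces bounded tree-width by bounded in-degree and an excluded minor. A single diagram of size $O(n^{3/2}\log n)$ approximates the posterior probability. Relabeling its sinks gives nearly optimal accuracy for every prior, and small additive error for all priors outside a set of small measure. The theorem covers grid-shaped networks, for which (\ref{eq:old}) is superpolynomial.

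\medskip

{\bf Classifiers That Rarely Accept} The condition on the acceptance probability cannot be dropped. Theorem~\ref{thm:lower} gives classifiers with all probabilities in $[3/8,5/8]$ for which multiplicative error $1/4$ requires OBDD of size $n^{\Omega(k)}$. A fixed exponent is still possible with a more general target language. Theorem~\ref{thm:dnnf} gives structured d-DNNF of size $2^k\,\poly(n,q,1/\varepsilon)$ under the hypotheses of (\ref{eq:old}) and with the same error.

\medskip

{\bf Related Methods} The deletion inequality of Sect.~\ref{sec:del} is related to the subadditivity of squared Hellinger distance for Bayesian networks, due to Daskalakis and Pan~\cite{DP}. Deleting edges or features of a network is studied with other objectives in~\cite{CCD,CV}. The deleted set is chosen by Baker's layering method~\cite{Baker}, in the form developed by Dvo\v{r}\'ak and Sereni~\cite{DS}. Rounding to a grid of order $n^{-1/2}$ is familiar from low-weight approximation of linear threshold functions~\cite{Ser}. Lemma~\ref{lem:reg} adapts the regularity lemma of Diakonikolas, Servedio, Tan and Wan~\cite{DSTW} to dependent variables, using separators in place of influential variables. Theorem~\ref{thm:dnnf} applies the rounding technique of~\cite{HKMOS,GKMSVV} along a tree. The lower bound uses the graphs of Razgon~\cite{Raz}, and linear codes as in de Colnet and Mengel~\cite{dCM}.

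\section{Preliminaries}

This section fixes the notation. Throughout, $n\ge2$, $k\ge1$, $0<\varepsilon\le1$, and logarithms are natural. We write $x_I$ for the coordinates of $x$ in $I$. The function $\sgn$ is 1 on nonnegative numbers and 0 on negative ones.

\subsection{Decision Diagrams and Approximation}

An \emph{OBDD} is a layered branching program that reads the variables once each, in a fixed order, and ends in a sink labeled 0 or 1. Its size is its number of nodes. A \emph{multi-terminal} OBDD may have any number of sinks, with arbitrary labels.

Under a distribution $\mu$, a function $g$ approximates $f$ with \emph{additive error} $\varepsilon$ if $\mu(g\ne f)\le\varepsilon$. It has \emph{multiplicative error} $\varepsilon$ if $\mu(g\ne f)\le\varepsilon\,\mu(f=1)$. The latter is called strong approximation in~\cite{dCM}.

\subsection{Widths}\label{sub:width}

We use tree-decompositions and path-decompositions in their standard sense. For a graph $H$ on $[n]$, let $S_i$ be the set of neighbors of $i$ smaller than $i$, and let $B_i=S_i\cup\{i\}$. Call $H$ \emph{$k$-ordered} if every $S_i$ is a clique of size at most $k$. Every graph of tree-width at most $k$ is, after renumbering, a subgraph of a $k$-ordered graph. Our algorithms assume that a tree-decomposition is supplied. For fixed $k$ one can be found in linear time~\cite{Bod}.

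Let $\mathcal I$ be a collection of subsets of $[n]$. An ordering of $[n]$ has \emph{separation} at most $\omega$ for $\mathcal I$ if every prefix has at most $\omega$ elements that share a set of $\mathcal I$ with an element outside the prefix. Suppose that a path-decomposition has bags of size at most $\omega$, and that every set of $\mathcal I$ lies in a bag. Then ordering the elements by their first bag, with elements in no bag last, gives separation at most $\omega$.

\subsection{Bayesian Network Classifiers}

A BNC consists of a DAG on $[n]$, a \emph{prior} $\pi\in(0,1)$ for class 1, and two distributions on $\{0,1\}^n$,
\[ P_c(x)=\prod_{i=1}^n P_c^i(x),\qquad P^i_c(x)=P_c(x_i\mid x_{\Pi_i}),\qquad c=0,1. \]
Here $\Pi_i$ is the set of parents of $i$. All conditional probabilities $P^i_c(x)$ are assumed to be non-zero. A $q$-bit probability is a multiple of $2^{-q}$, and statements involving $q$ assume that the prior has $q$ bits as well.

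The \emph{family} of $i$ is $F_i=\Pi_i\cup\{i\}$, and the \emph{degree} of the network is $\max_i|F_i|$. The \emph{skeleton} is the undirected graph underlying the DAG. The \emph{moral graph} makes every family a clique, and its tree-width is the tree-width of the classifier. Neither graph contains the class variable.

The \emph{input distribution} is $\mu=\pi P_1+(1-\pi)P_0$. The classifier computes $f=\sgn(p)$, where
\[ p=\log\frac{\pi}{1-\pi}+L_{[n]},\qquad L_I=\sum_{i\in I}\ell_i,\qquad \ell_i=\log\frac{P_1^i}{P_0^i}. \]
We write $\mu_\pi$ and $f_\pi$ when the prior varies. The \emph{accuracy} of $g$ is $Acc(g)=\pi P_1(g=1)+(1-\pi)P_0(g=0)$, and it is maximized by $f$. Finally, put
\[ \nu=\frac{P_0+P_1}{2},\qquad \varphi(u)=\frac1{1+e^{-u}},\qquad \eta=\frac{P_1}{P_0+P_1}=\varphi(L_{[n]}). \]
Thus $\eta$ is the posterior of class 1 under prior $1/2$, and $f_\pi(x)=1$ iff $\eta(x)\ge1-\pi$.

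\section{Deleting Summands from the Polynomial of a Classifier}\label{sec:del}

We first bound the effect of deleting summands from $p$, and then describe which ones to delete. The first step holds for every DAG.

\begin{prop}\label{prop:del}
For every BNC there are weights $w_i\ge0$ with $\sum_i w_i\le1$ such that for every $D\subseteq[n]$
\[ \E_\nu\Big(\eta-\varphi\big(L_{[n]\setminus D}\big)\Big)^2\le\frac12\sum_{i\in D}w_i. \]
\end{prop}

\begin{proof}
Number the variables topologically. Put $b_0=1$ and
\[ b_j=\sum_{x_1,\dots,x_j}\ \prod_{i\le j}\sqrt{P_0^iP_1^i},\qquad w_j=b_{j-1}-b_j. \]
By Cauchy--Schwarz, $\sum_{x_j}\sqrt{P_0^jP_1^j}\le1$. Hence $w_j\ge0$, and $\sum_jw_j=1-b_n\le1$.

Fix $D$ and define
\[ A_c^j=\prod_{i\le j,\ i\in D}P_c^i\prod_{i\le j,\ i\notin D}\sqrt{P_0^iP_1^i}, \]
\[ a_j=\frac12\sum_{x_1,\dots,x_j}\Big(\sqrt{A_0^j}-\sqrt{A_1^j}\Big)^2=\frac12\sum_{x_1,\dots,x_j}\big(A_0^j+A_1^j\big)-b_j. \]
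If $j\in D$, then $A_c^j$ and $A_c^{j-1}$ have the same total mass, so the second expression gives $a_j=a_{j-1}+w_j$. If $j\notin D$, then summing over $x_j$ in the first expression multiplies each summand of $a_{j-1}$ by at most 1, so $a_j\le a_{j-1}$. Since $a_0=0$, $A_1^n=\sqrt{P_0P_1}\,e^{L_D/2}$ and $A_0^n=\sqrt{P_0P_1}\,e^{-L_D/2}$, we obtain
\begin{equation}\label{eq:cosh}
\sum_x\sqrt{P_0P_1}\,\big(\cosh(L_D/2)-1\big)=a_n\le\sum_{i\in D}w_i.
\end{equation}

Now fix $x$, and write $u=L_{[n]}$ and $v=u-L_D$. We have $\nu=\sqrt{P_0P_1}\cosh(u/2)$ and
\[ \varphi(u)-\varphi(v)=\frac{\sinh(L_D/2)}{2\cosh(u/2)\cosh(v/2)}. \]
The denominator equals $\cosh((u+v)/2)+\cosh(L_D/2)$, so it is at least $1+\cosh(L_D/2)$. It is also at least $2\cosh(u/2)$. Using each bound once,
\[ \nu\,(\varphi(u)-\varphi(v))^2\le\sqrt{P_0P_1}\,\frac{\sinh^2(L_D/2)}{2(1+\cosh(L_D/2))}=\frac12\sqrt{P_0P_1}\,\big(\cosh(L_D/2)-1\big). \]
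Sum over $x$ and apply (\ref{eq:cosh}).
\end{proof}

The next lemma is a version of a result of~\cite{DS}. We include a proof, which also gives a polynomial-time construction.

\begin{lemma}\label{lem:layer}
Let $H$ be $k$-ordered and let $r\ge2$. There are vertex sets $Z_1,\dots,Z_r$ such that every vertex is in at most $k$ of them, and every $H-Z_s$ has a path-decomposition with bags of size at most $r^k$.
\end{lemma}

\begin{proof}
Call a path \emph{decreasing} if the numbers of its vertices decrease. By induction on $k$, we construct the sets so that decreasing paths in $H-Z_s$ have at most $r^k$ vertices. For $k=0$ there are no edges, and the sets are empty.

Let $k\ge1$. Put $h(i)=0$ if $S_i=\emptyset$, and $h(i)=1+h(\min S_i)$ otherwise. We claim that $h(j)\in\{h(i)-1,h(i)\}$ for $j\in S_i$. This is clear for $j=\min S_i$. For any other $j$ we have $\min S_i\in S_j$, and the claim follows by induction on $i$.

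The level sets of $h$, called layers, induce $(k-1)$-ordered graphs, since $\min S_i$ is not in the layer of $i$. Let $Z_s$ consist of all layers with $h\equiv s\pmod r$, together with the $s$-th set given by induction in every layer. Every vertex is in at most $k$ of these sets. A decreasing path descends by at most one layer in each step and never ascends. If it avoids $Z_s$, then it visits fewer than $r$ layers, each in one segment of at most $r^{k-1}$ vertices. This completes the induction.

In $H-Z_s$, make the largest smaller neighbor of each vertex its parent. The other smaller neighbors are smaller neighbors of the parent, so by induction all of them are ancestors. The root-to-leaf paths of this forest, in depth-first order, are the required bags.
\end{proof}

A \emph{$\delta$-deletion of width $\omega$} for a collection $\mathcal I$ is a random set $Z\subseteq[n]$, together with an ordering depending on $Z$, with two properties. Each $I\in\mathcal I$ meets $Z$ with probability at most $\delta$, and the ordering has separation at most $\omega$ for the sets of $\mathcal I$ that avoid $Z$.

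\begin{corollary}\label{cor:del}
Let $0<\delta\le1$.

a) The cliques of a $k$-ordered graph have a $\delta$-deletion of width $\lceil k(k+1)/\delta\rceil^k$.

b) The families of a BNC of degree at most $d$ with a $K_h$-minor-free skeleton have a $\delta$-deletion whose width depends only on $d,h,\delta$.

Both can be sampled in polynomial time, in case b) for fixed $d,h,\delta$.
\end{corollary}

\begin{proof}
For \emph{a)}, take $r=\lceil k(k+1)/\delta\rceil$ and a uniformly random $Z_s$. A clique has at most $k+1$ vertices, so it meets $Z_s$ with probability at most $\delta$.

For \emph{b)} we use the following theorem of~\cite{DHK}, an algorithmic form of~\cite{DeVos}. For every $h$ there is $c_h$ such that, for every $r'\ge2$, the vertices of a $K_h$-minor-free graph can be partitioned in polynomial time into $r'$ sets, the removal of any one of which leaves tree-width at most $c_hr'$.

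Take $r'=\lceil2d/\delta\rceil$ and remove a random part from the skeleton. Apply Lemma~\ref{lem:layer} to a $k$-ordered supergraph of the rest, with $k=\lceil c_hr'\rceil$ and $r=\lceil2dk/\delta\rceil$, and remove a random $Z_s$. Let $Z$ be the set of all removed vertices. Each vertex is in $Z$ with probability at most $\delta/d$.

In the resulting path-decomposition, add each family $F_i$ that avoids $Z$ to all bags that originally contained $i$. The bags containing a given vertex still form an interval, because a parent and a child outside $Z$ already shared a bag. The new bags have size at most $dr^k$.
\end{proof}

\section{Approximating the Posterior with OBDD}\label{sec:post}

After a deletion, the remaining summands can be evaluated one after another with bounded memory. Here we add them up approximately and obtain the result on minor-free networks.

\subsection{A Rounded Counter}

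\begin{lemma}\label{lem:count}
Let $\psi_1,\dots,\psi_m$, $m\le n$, be real functions, with $\psi_j$ depending only on $x_{I_j}$. Fix an ordering of separation at most $\omega$ for the sets $I_j$. List the functions in the order in which their last variables are read, and put $\Psi_j=\psi_1+\dots+\psi_j$. For $0<\beta\le T$ there are random functions $\tilde\Psi_j$ with the following properties.

a) For every $x$, the error $\err(x)=\max_j|\tilde\Psi_j(x)-\Psi_j(x)|$ satisfies $\E\,\err(x)^2\le\beta^2$.

b) There is a multi-terminal OBDD of size $O(2^\omega n^{3/2}T/\beta)$, in the given ordering, that outputs $\tilde\Psi_m(x)$ if all $\tilde\Psi_j(x)$ lie in $[-T,T]$. Otherwise it reports an upward or downward overflow, according to the first exit from this interval.
\end{lemma}

\begin{proof}
Let $\Delta=\beta/(2\lceil\sqrt n\rceil)$. Approximate each value of $\psi_j/\Delta$ within $1/n$ by a multiple of $1/n$. Add a number $u_j$ chosen uniformly from $\{0,1/n,\dots,1-1/n\}$, take the integer part, and multiply by $\Delta$. The $u_j$ are independent and are chosen once, when the diagram is built. Let $\tilde\Psi_j$ be the partial sums of the resulting functions.

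For fixed $x$, the initial approximation errors add up to at most $\Delta$. The remaining errors are independent, with mean 0 and variance at most $\Delta^2/4$. Doob's maximal inequality gives $(\E\,\err(x)^2)^{1/2}\le\Delta+\Delta\sqrt n\le\beta$.

A node of the diagram stores the at most $\omega$ bits that are still needed, and the current sum, which is a multiple of $\Delta$ in $[-T,T]$. Two more nodes in each layer record overflow.
\end{proof}

\subsection{Result and Proof}

A classifier of tree-width $k$ satisfies the hypothesis of the next theorem with $d=k+1$ and $h=k+2$.

\begin{theorem}\label{thm:post}
For all $d,h,\varepsilon$ there is a constant $K$ with the following property. Every BNC of degree at most $d$ with a $K_h$-minor-free skeleton has a multi-terminal OBDD of size at most $Kn^{3/2}\log n$, computing a function $\tilde\eta$ with values in $[0,1]$ that does not depend on the prior, such that

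a) $\E_\nu(\tilde\eta-\eta)^2\le\varepsilon^2$.

\noindent If $g_\pi$ is the OBDD obtained by accepting at the sinks with $\tilde\eta\ge1-\pi$, then

b) $Acc(g_\pi)\ge Acc(f_\pi)-2\varepsilon$ for every prior $\pi$,

c) $\int_0^1\mu_\pi(g_\pi\ne f_\pi)\,d\pi\le2\varepsilon$.

\noindent For fixed $d,h,\varepsilon$, a randomized polynomial-time algorithm finds such a diagram with probability at least $1/2$.
\end{theorem}

\begin{proof}
Take a $\delta$-deletion for the families with $\delta=\varepsilon^2/2$, and let $D=\{i:F_i\cap Z\ne\emptyset\}$. Put $T_0=\lceil\log(8n/\varepsilon^2)\rceil$. Apply Lemma~\ref{lem:count} to the functions $\ell_i$, $i\notin D$, with $\beta=\varepsilon/2$ and $T=T_0+1$. Output 1 after an upward overflow and 0 after a downward overflow. Otherwise output a rational number in $[0,1]$ within $\varepsilon/16$ of $\varphi(\tilde\Psi_m)$. The size is as claimed.

We bound the expectation of $(\tilde\eta-\eta)^2$, over $x\sim\nu$ and the random choices, in three parts.

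First, the event $\err(x)>1$ has probability at most $\varepsilon^2/4$, and so it contributes at most $\varepsilon^2/4$.

Second, suppose that $\err(x)\le1$ and there is an upward overflow. Then $L_J(x)\ge T_0$ for one of at most $n$ sets $J$ determined by $Z$. We have $\E_{P_0}e^{L_J}=1$, since $\prod_{i\in J}P_1^i\prod_{i\notin J}P_0^i$ is a probability distribution on the same DAG. By Markov's inequality these inputs have $P_0$-probability at most $ne^{-T_0}$. As $\nu(1-\eta)^2\le\nu(1-\eta)=P_0/2$, they contribute at most $ne^{-T_0}/2$. Downward overflow is symmetric, so the two cases together contribute at most $\varepsilon^2/8$.

Third, if there is no overflow, then
\[ |\tilde\eta-\eta|\le\big|\eta-\varphi(L_{[n]\setminus D})\big|+\err(x)/4+\varepsilon/16, \]
because $\varphi'\le1/4$. By Proposition~\ref{prop:del}, this case contributes at most
\[ \E\sum_{i\in D}w_i+2\Big(\frac\varepsilon8+\frac\varepsilon{16}\Big)^2\le\frac{\varepsilon^2}2+\frac{\varepsilon^2}8. \]

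The total is at most $\varepsilon^2$, so some outcome satisfies \emph{a)}. If the construction is run with $\varepsilon/2$, then \emph{a)} holds with probability at least $3/4$.

If $g_\pi(x)\ne f_\pi(x)$, then $1-\pi$ lies between $\eta(x)$ and $\tilde\eta(x)$. Since $\pi P_1-(1-\pi)P_0=2\nu\,(\eta-(1-\pi))$, we get
\begin{equation}\label{eq:acc}
Acc(f_\pi)-Acc(g_\pi)=\sum_{x:\,g_\pi(x)\ne f_\pi(x)}|\pi P_1-(1-\pi)P_0|\le2\,\E_\nu|\tilde\eta-\eta|.
\end{equation}
This proves \emph{b)}. For fixed $x$, the priors on which the two functions differ have measure $|\tilde\eta(x)-\eta(x)|$. Together with $\mu_\pi\le2\nu$, this proves \emph{c)}.
\end{proof}

By \emph{c)}, the additive error is at most $\sqrt\varepsilon$ outside a set of priors of measure at most $2\sqrt\varepsilon$. For tree-width $k$, Corollary~\ref{cor:del}\emph{a)} gives $\log K=O(\lceil2k(k+1)/\varepsilon^2\rceil^k)$ in the existence statement.

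\section{Approximating Classifiers of Bounded Tree-Width with OBDD}\label{sec:main}

For a particular prior, $p$ may be very close to 0 on a large part of the input distribution. An approximate posterior then does not determine the decision. We handle this case by first reading a bounded number of variables, which reveal the scale at which $p$ has to be computed.

\begin{theorem}\label{thm:main}
For all $k$, $\lambda>0$ and $\varepsilon$ there is a constant $K=K(k,\lambda,\varepsilon)$ with the following property. Every BNC of tree-width at most $k$, with conditional probabilities at least $\lambda$ and any prior, has an OBDD of size at most
\[ K\,n^{3/2}\log n \]
with additive error at most $\varepsilon$ under its input distribution. If $\mu(f=1)\ge\rho$, then multiplicative error $\varepsilon$ is achieved with $K=K(k,\lambda,\varepsilon\rho)$.

For $q$-bit probabilities, a randomized algorithm finds such an OBDD with probability at least $1/2$ in time $K\cdot\poly(n,q)$. A deterministic algorithm with the same time bound finds one of size at most $Kn^2\log n$. The polynomial does not depend on $k,\lambda,\varepsilon$.
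\end{theorem}

\subsection{Restrictions}

Embed the moral graph in a $k$-ordered graph $H$, and number the variables accordingly. By adding edges to vertex 1 we may assume that $S_i\ne\emptyset$ for $i>1$. Let $\mathcal T$ be the tree on $[n]$ in which the parent of $i$ is $\max S_i$. With the bags $B_i$, it is a tree-decomposition of $H$. A function is \emph{local} if it is a sum of functions each depending on one clique of $H$. Both $p$ and $\log P_0$ are local.

A \emph{restriction} $\alpha$ consists of a set $R$ of nodes of $\mathcal T$ closed under lowest common ancestors, and an assignment to $A=\bigcup_{i\in R}B_i$. Write $P_\alpha$ and $\E_\alpha$ for probability and expectation under $P_0$ conditioned on this assignment.

By the closure property, each component $J$ of $\mathcal T-R$ has at most two neighbors in $R$. Let $\partial J$ be the union of their bags, and let $V_J=\bigcup_{i\in J}B_i\setminus A$. The sets $V_J$ partition $[n]\setminus A$. Every clique meeting $V_J$ lies in a bag $B_i$ with $i\in J$, and all these bags lie in $V_J\cup\partial J$. Hence
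\begin{equation}\label{eq:ind}
\text{under $P_\alpha$ the blocks $x_{V_J}$ are independent, with laws $P_0(\,\cdot\mid x_{\partial J})$.}
\end{equation}

Generating the variables in topological order shows that every assignment to $s$ variables has $P_0$-probability at least $\lambda^s$. Two bags meet at most two blocks, and each $\partial J$ has at most $2(k+1)$ elements. So by (\ref{eq:ind}), every assignment $a$ to $B_i\cup B_j$ consistent with $\alpha$ satisfies
\begin{equation}\label{eq:kappa}
P_\alpha(x_{B_i\cup B_j}=a)\ge\kappa,\qquad\text{where }\kappa=\lambda^{6(k+1)}.
\end{equation}

Fix a local function $Q$. Let $m_\alpha$ and $\sigma_\alpha^2$ be its mean and variance under $P_\alpha$. On the inputs consistent with $\alpha$, define
\[ \xi_i=\E_\alpha[Q\mid x_1,\dots,x_i]-\E_\alpha[Q\mid x_1,\dots,x_{i-1}],\qquad Y_I=\sum_{i\in I}\xi_i,\qquad v_I=\sum_{i\in I}\E_\alpha\xi_i^2. \]
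The $\xi_i$ are martingale differences. Thus $Q=m_\alpha+Y_{[n]}$, $\E_\alpha Y_I^2=v_I$ and $v_{[n]}=\sigma_\alpha^2$.

\begin{lemma}\label{lem:mom}
Each $\xi_i$ depends only on $x_{B_i}$. For all $I\subseteq[n]$, real $t$ and $u>0$,
\[ \E_\alpha e^{tY_I}\le e^{t^2v_I/(2\kappa)},\qquad P_\alpha\big(|Y_I|>u\sqrt{v_I}\big)\le2e^{-\kappa u^2/2},\qquad \E_\alpha Y_I^4\le16v_I^2/\kappa^2. \]
\end{lemma}

\begin{proof}
Substitute the values fixed by $\alpha$. Fixed variables have $\xi_i=0$. Let $i$ be the largest free variable. Every clique of $H-A$ containing $i$ lies in $B_i$. So the law of $x_i$ given the other variables depends only on $x_{S_i}$, and $\xi_i$ depends only on $x_{B_i}$. Since $S_i$ is a clique, averaging out $x_i$ leaves a local function, and a distribution whose logarithm is local. Repeating this proves the first claim.

By (\ref{eq:kappa}) we now have $\xi_i^2\le\E_\alpha\xi_i^2/\kappa$ pointwise. The first two inequalities are then the Azuma--Hoeffding bounds. The third follows from $\int_0^\infty8u^3e^{-\kappa u^2/2}\,du=16/\kappa^2$.
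\end{proof}

The elimination in this proof also computes $m_\alpha$, the $\xi_i$ and their variances. For rational data these numbers have polynomial bit-length, and the time is $2^{O(k)}$ times a fixed polynomial.

\subsection{A Regularity Lemma}

\begin{lemma}\label{lem:reg}
For every $0<\zeta\le1$ there is a decision tree, of size bounded in terms of $k,\lambda,\zeta$, whose leaves are restrictions. Some leaves, of total $P_0$-probability at least $1-\zeta$, are marked as \emph{settled}, and every settled leaf $\alpha$ satisfies
\begin{equation}\label{eq:anti}
P_\alpha\big(|Q|<\zeta\sigma_\alpha\big)\le2\zeta.
\end{equation}
\end{lemma}

\begin{proof}
Put
\[ \theta=\kappa^2/288,\qquad \tau^2=\theta\zeta/20,\qquad \gamma=\zeta^2\tau^4\kappa^3/1024. \]
We start with the empty restriction and proceed in rounds. Consider a leaf $\alpha$ that is not yet settled, with node set $R$, and write $\sigma=\sigma_\alpha$. If $\sigma=0$, then (\ref{eq:anti}) is trivial and we settle $\alpha$. Assume $\sigma>0$. Below, $\xi_i$, $Y_I$ and $v_I$ always refer to $\alpha$.

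Repeatedly choose a lowest node of $\mathcal T$ whose remaining subtree $I$ has $v_I>\gamma\sigma^2$, and discard that subtree. At most $1/\gamma$ nodes are chosen. Add them to $R$ and close under lowest common ancestors. The resulting set $R'$ has at most $2(|R|+1/\gamma)$ nodes, and every component $J$ of $\mathcal T-R'$ has $v_J\le\gamma\sigma^2$.

Query the new variables in the bags of $R'$. Let $\alpha'$ be an outcome, with mean $m'$ and variance $\sigma'^2$. We settle $\alpha'$ if
\[ \text{(i) }\ \sigma'\ge\tau\sigma\qquad\text{or}\qquad\text{(ii) }\ |m'|\ge2\sigma'/\sqrt\zeta. \]

\emph{Settled outcomes satisfy (\ref{eq:anti}).} In case (ii), $|Q|<\zeta\sigma'$ implies $|Q-m'|>\sigma'/\sqrt\zeta$, and Chebyshev's inequality applies.

Consider case (i). Under $P_{\alpha'}$ the $\xi_i$ with $i\in R'$ are constant. By (\ref{eq:ind}), $Q-m'$ is the sum of the independent variables $X_J=Y_J-\E_{\alpha'}Y_J$, where $J$ runs over the components of $\mathcal T-R'$. Also by (\ref{eq:ind}), the law of $Y_J$ under $P_{\alpha'}$ is its law under $P_\alpha$ conditioned on the value of $x_{\partial J}$ alone. This condition has probability at least $\kappa$ by (\ref{eq:kappa}). Therefore
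\[ \sum_J\E_{\alpha'}X_J^4\le16\sum_J\E_{\alpha'}Y_J^4\le\frac{16}\kappa\sum_J\E_\alpha Y_J^4\le\frac{256}{\kappa^3}\sum_Jv_J^2\le\frac{256\,\gamma\sigma^4}{\kappa^3}. \]
By Cauchy--Schwarz,
\[ \frac{\sum_J\E_{\alpha'}|X_J|^3}{\sigma'^3}\le\frac{\big(\sum_J\E_{\alpha'}X_J^4\big)^{1/2}}{\sigma'^2}\le\frac{16\sqrt\gamma}{\kappa^{3/2}\tau^2}=\frac\zeta2. \]
The Berry--Esseen theorem for independent summands holds with constant 1. So the distribution function of $(Q-m')/\sigma'$ is within $\zeta/2$ of the standard normal one. An interval of length $2\zeta$ has normal probability at most $\zeta$, and (\ref{eq:anti}) follows.

\emph{The outcome is settled with $P_\alpha$-probability at least $\theta$.} With norms taken under $P_\alpha$, Lemma~\ref{lem:mom} gives
\[ \|Q\|_4\le|m_\alpha|+2\sigma/\sqrt\kappa\le3\|Q\|_2/\sqrt\kappa. \]
Since $\|Q\|_2\ge\sigma$, the Paley--Zygmund inequality for $Q^2$ yields
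\[ P_\alpha(|Q|\ge\sigma/2)\ge\frac9{16}\cdot\frac{\kappa^2}{81}=2\theta. \]
If $\alpha'$ is not settled, then $\E_{\alpha'}Q^2\le5\sigma'^2/\zeta\le\theta\sigma^2/4$, and so $P_{\alpha'}(|Q|\ge\sigma/2)\le\theta$. Thus the unsettled outcomes account for at most $\theta$ of the probability displayed above, and the settled ones account for at least $\theta$.

After $\lceil\theta^{-1}\log(1/\zeta)\rceil$ rounds the unsettled leaves have probability at most $\zeta$. The number of variables queried on a branch is bounded in terms of $k,\lambda,\zeta$, and hence so is the size of the tree.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Choose $\zeta\le1$ so that $21\zeta+9e^{1/\kappa}\sqrt\zeta\le\varepsilon/2$. Let $Q$ be a local function with
\[ \sgn(Q)=\sgn(p),\qquad |Q-p|\le\zeta/2. \]
For the existence statement take $Q=p$. For the algorithms we need rational values. If the probabilities have $q$ bits, then $e^{p(x)}$ is a ratio of positive integers not exceeding $M=2^{q(n+1)}$. So $p(x)<0$ implies $p(x)\le-1/M$. It suffices to add $\zeta/(4M)$ to $p$ and approximate its summands with total error at most $\zeta/(4M)$.

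Build the tree of Lemma~\ref{lem:reg} for $Q$, and let $U$ be the set of all variables that occur in it. The OBDD reads $U$ first and remembers all of it, which determines the leaf. The other variables are read in the ordering of a $\delta$-deletion $Z$ for the cliques of $H$, with $\delta=\zeta^4/2$. Both the families and the bags are cliques, so this one ordering serves both constructions below. Call a leaf \emph{fine} if it is settled and $\sigma_\alpha\le1$, and \emph{coarse} otherwise. All error bounds are in expectation over $Z$ and the rounding.

\medskip

\emph{Coarse leaves.} Here we continue with the diagram $g_\pi$ from the proof of Theorem~\ref{thm:post}, built with $\zeta^2$ in place of $\varepsilon$ and with $x_U$ substituted. Since $|\pi P_1-(1-\pi)P_0|=\mu\tanh(|p|/2)$, inequality (\ref{eq:acc}) gives
\[ \mu\big(g_\pi\ne f,\ |p|\ge\zeta/2\big)\le\frac{2\zeta^2}{\tanh(\zeta/4)}\le9\zeta. \]
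If $|p|<\zeta/2$, then $|Q|<\zeta$ and $\mu=(1-\pi)(1+e^p)P_0\le4P_0$. A coarse leaf is either unsettled, or settled with $\sigma_\alpha>1$. By Lemma~\ref{lem:reg}, the inputs in coarse leaves with $|Q|<\zeta$ therefore have $P_0$-probability at most $3\zeta$. Altogether, coarse leaves contribute error at most $21\zeta$.

\medskip

\emph{Fine leaves.} Let $\alpha$ be fine and write $\sigma=\sigma_\alpha$. If $\sigma=0$, then $f$ is constant on the leaf and we output this constant. Otherwise put
\[ D'=\{i:B_i\cap Z\ne\emptyset\},\qquad u=\sqrt{(2/\kappa)\log(2n/\zeta)}. \]
Apply Lemma~\ref{lem:count} to the $\xi_i$ with $i\notin D'$, taking $\beta=\zeta^2\sigma$ and $T=(u+1)\sigma$, and substitute $x_U$. (The algorithms round $\beta$ down and $T$ up to rationals.) Output $\sgn(m_\alpha+\tilde\Psi_m)$, or 0 after an overflow.

Consider the following four events, with their probabilities under $P_\alpha$ and the random choices.
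\begin{enumerate}\itemsep0em
\item $|Q|<\zeta\sigma$. The probability is at most $2\zeta$, by (\ref{eq:anti}).
\item $|Y_{D'}|\ge\zeta\sigma/2$. The probability is at most $4\delta/\zeta^2\le2\zeta$, since $\E\,v_{D'}\le\delta\sigma^2$.
\item $\err(x)\ge\zeta\sigma/2$. The probability is at most $4\zeta^2\le4\zeta$, by Lemma~\ref{lem:count}.
\item $|\Psi_j|>u\sigma$ for some $j$. The probability is at most $2ne^{-\kappa u^2/2}=\zeta$, by Lemma~\ref{lem:mom}.
\end{enumerate}
If none of them occurs, then there is no overflow and $|m_\alpha+\tilde\Psi_m-Q|<\zeta\sigma\le|Q|$, so the output is correct. Thus the error under $P_\alpha$ is at most $9\zeta$.

We also need the error under $P_1$ conditioned on $\alpha$. By Jensen's inequality, the density of this distribution with respect to $P_\alpha$ is
\[ \frac{e^p}{\E_\alpha e^p}\le e^{\,p-\E_\alpha p}\le3e^{Y_{[n]}}. \]
By Lemma~\ref{lem:mom} and $\sigma\le1$, its second moment is at most $9e^{2/\kappa}$. By Cauchy--Schwarz, the error is at most $9e^{1/\kappa}\sqrt\zeta$. This bound holds for both classes, and hence for $\mu$ conditioned on $\alpha$.

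\medskip

The total expected error is at most $21\zeta+9e^{1/\kappa}\sqrt\zeta\le\varepsilon/2$. So the error is at most $\varepsilon$ with probability at least $1/2$. Each of the $2^{|U|}$ assignments to $U$ is followed by one counter, of size $O(n^{3/2}\log n)$ with a constant depending on $k,\lambda,\zeta$. This gives the size and time bounds. The statement on multiplicative error follows from the definitions.

For the deterministic algorithm, round each summand in Lemma~\ref{lem:count} to a multiple of $\beta/n$, with error at most $\beta/n$. Then $\err(x)\le\beta$ always, and the size grows by a factor $O(\sqrt n)$. Use Corollary~\ref{cor:del}\emph{a)} with $\delta/3$ in place of $\delta$, and for each of the sets $Z_s$ consider
\[ \sum_{i:\,F_i\cap Z_s\ne\emptyset}w_i\ +\sum_{\alpha\text{ fine},\ \sigma_\alpha>0}\mu(\alpha)\,\frac{v_{D'}}{\sigma_\alpha^2}, \]
where $v_{D'}$ is computed for $\alpha$ and $Z_s$. The average over $s$ is at most $2\delta/3$. Each $b_j$ in Proposition~\ref{prop:del} is a sum of products of functions on cliques, so variable elimination computes the displayed quantity to within $\delta/6$ in the stated time. We can therefore select $s$ for which it is at most $\delta$. The estimate for coarse leaves is unchanged. The estimate for fine leaves holds after averaging over the leaves, by concavity of the square root. \qed

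\section{Multiplicative Approximation with Structured d-DNNF}\label{sec:dnnf}

We now drop the assumptions on $\lambda$ and on the acceptance probability, and allow the representation to branch like the tree-decomposition. A \emph{structured d-DNNF} is a circuit of $\vee$ gates and binary $\wedge$ gates over literals and constants. The inputs of each $\vee$ gate are mutually exclusive. There is a binary tree with the variables as leaves such that the two inputs of each $\wedge$ gate use variables from the two subtrees of some node.

\begin{theorem}\label{thm:dnnf}
Every BNC of tree-width at most $k$ with $q$-bit non-zero probabilities has a structured d-DNNF of size $2^k\,\poly(n,q,1/\varepsilon)$ computing a function $g\ge f$ with multiplicative error at most $\varepsilon$ under the input distribution. It can be constructed deterministically in time $2^{O(k)}\poly(n,q,1/\varepsilon)$.
\end{theorem}

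\begin{proof}
Take a nice tree-decomposition of the moral graph with $M=O(kn)$ nodes. Thus the root and the leaves have empty bags, and every internal node introduces a variable, forgets a variable, or joins two children with equal bags. Assign each family to one node whose bag contains it, and put $\delta=\varepsilon/(2M)$.

Fix a node $t$ and an assignment $z$ to its bag. For an assignment $y$ to the variables forgotten at or below $t$, let $W_c(y)$ be the product of the $P_c^i$ over the families assigned at or below $t$. Regard $W_c$ as a measure on such assignments, and put $\Lambda=W_1/W_0$.

We define $\tilde\Lambda\ge\Lambda$ from the leaves up. Let $\hat\Lambda$ be the product of the ratios $P_1^i/P_0^i$ assigned to $t$ and the values of $\tilde\Lambda$ at the children. Put $G_c(s)=W_c\{\hat\Lambda\ge s\}$. Let $s_1$ be the largest value of $\hat\Lambda$. As long as possible, let $s_{j+1}$ be its largest value such that $G_c(s_{j+1})>(1+\delta)G_c(s_j)$ for some $c$. Obtain $\tilde\Lambda$ by rounding $\hat\Lambda$ up to the nearest $s_j$.

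The non-zero values of $G_c$ lie in $[2^{-qn},2^n]$, so there are $O(qn/\delta)$ points $s_j$. By their choice, $W_c\{\tilde\Lambda\ge s\}\le(1+\delta)G_c(s)$ for all $s$ and $c$. If the subtree of $t$ has $M_t$ nodes, induction gives
\[ W_c\{\tilde\Lambda\ge s\}\le(1+\delta)^{M_t}\,W_c\{\Lambda\ge s\}\qquad\text{for all }s,c. \]
Indeed, for fixed $z$ the factors assigned to $t$ are constants. At a forget node we add the inequalities for the two values of the forgotten variable. At a join node $W_c$ is a product measure, and we apply the inequality to one child at a time, with the assignment of the other child fixed.

At the root $W_c=P_c$. Let $g$ accept when $\tilde\Lambda\ge(1-\pi)/\pi$. Then $g\ge f$ and $P_c(g=1)\le(1+\varepsilon)P_c(f=1)$ for both $c$, which gives the error bound.

The circuit has a gate for each $(t,z,s_j)$, accepting the $y$ with $\tilde\Lambda(y)=s_j$. At a leaf this gate is the constant 1. Elsewhere it is a disjunction of mutually exclusive cases. A case is a gate of the child at an introduce node, a conjunction of a literal and a gate of the child at a forget node, and a conjunction of gates of the two children at a join node. The conjunctions follow the decomposition, so the circuit is structured. Its size is $O(2^kM(qn/\delta)^2)$. The same recursion computes the weights $W_c\{\tilde\Lambda=s_j\}$ exactly, and all weights and points $s_j$ have $O(qn)$ bits.
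\end{proof}

\section{A Lower Bound for Multiplicative Approximation with OBDD}\label{sec:lower}

The last result shows that Theorem~\ref{thm:main} needs its condition on the acceptance probability, and that Theorem~\ref{thm:dnnf} fails for OBDD. It also rules out multiplicative error in Theorem~\ref{thm:post}.

\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that each of the following holds for infinitely many $n$, for classifiers whose probabilities lie in $[3/8,5/8]$ and have $O(\log n)$ bits.

a) For every fixed $k\ge3$, there is a BNC of tree-width at most $k$ for which every OBDD with multiplicative error $1/4$ has size at least $n^{c_0k}$.

b) There is a BNC of degree 3 with a planar skeleton for which every such OBDD has size at least $2^{c_0\sqrt n}$.
\end{theorem}

\begin{proof}
Let $G=(V,E)$ be a graph with $m$ edges and \emph{matching width} at least $t$. This means that every ordering of $V$ has a prefix joined to the remaining vertices by a matching of size $t$.

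The network has a variable $x_v$ for each vertex, and a variable $y_e$ with parents $x_u,x_v$ for each edge $e=uv$. Let $P_0$ be uniform. Under $P_1$ the $x_v$ are uniform and independent, and the equation $y_e=x_u\oplus x_v$ holds with probability $(1+a)/2$, where $a$ is the power of 2 in $(1/(8m),1/(4m)]$. If $j$ of the equations fail, then
\[ P_1/P_0=(1+a)^{m-j}(1-a)^j\in[3/4,4/3]. \]
Choose the prior so that
\[ (1+a)^{m-1}(1-a)<(1-\pi)/\pi\le(1+a)^m. \]
These priors form an interval of length $\Omega(1/m)$ in $[3/7,4/7]$, so $O(\log m)$ bits suffice. Then $f^{-1}(1)$ is the linear code $\mathcal C$ defined by the $m$ equations. The density of $\mu$ relative to the uniform distribution lies in $[3/4,4/3]$. So an OBDD with multiplicative error $1/4$ errs on at most $\frac49|\mathcal C|$ inputs.

Cut its ordering at a point where a matching of $t$ edges $e=uv$ has $x_u$ in the prefix and $x_v$ in the suffix. For each such edge select $x_v$ if $y_e$ is in the prefix, and $x_u$ otherwise. Call the values of the $t$ selected variables the \emph{label} of a codeword. The label is determined by the prefix of the codeword, and also by its suffix. Each label occurs on a $2^{-t}$ fraction of $\mathcal C$.

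For a prefix $z$ of a codeword, let $\mathcal C_z$ be its set of completions. By linearity these sets have a common size $N$, and they are disjoint for prefixes with different labels. If $z$ reaches a node that accepts the set $\mathcal A$ of suffixes, then $z$ contributes $|\mathcal A\triangle\mathcal C_z|$ errors. Two prefixes with different labels that reach the same node contribute at least $2N$ errors together. Hence at each node, all prefixes contributing fewer than $N$ errors have the same label.

If the layer at the cut has $s$ nodes, it follows that the OBDD makes at least $(1-s2^{-t})|\mathcal C|$ errors. Thus $s\ge2^{t-1}$.

For \emph{a)} we use Razgon's theorem~\cite[Theorem~3]{Raz}: for every $k\ge3$ there are infinitely many graphs with maximum degree at most 5, tree-width at most $k$, and matching width $\Omega(k\log|V|)$, with an absolute implied constant. The moral graph is obtained from $G$ by adding a common neighbor to the ends of each edge, so its tree-width is at most $k$. Also $n\le7|V|/2$, and the bound follows.

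For \emph{b)} let $G$ be the $r\times r$ grid, so that $n\le3r^2$ and the skeleton is a subdivision of $G$. The grid has path-width at least $r$. So every ordering has a prefix with at least $r$ vertices that have neighbors outside it. As the maximum degree is 4, the matching width is at least $r/4$.
\end{proof}

The main question left open is whether Theorem~\ref{thm:main} holds with $K$ independent of $\lambda$. By Theorem~\ref{thm:post}\emph{c)}, it does for all priors outside a set of small measure. It also remains to determine the best dependence of $K$ on $k$ and $\varepsilon$, and whether the exponent $3/2$ can be lowered.

\begin{thebibliography}{99}\itemsep0em

\bibitem{Baker} B.~S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM} 41, 1994.

\bibitem{Bod} H.~L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM J. Comput.} 25, 1996.

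\bibitem{CD} H.~Chan and A.~Darwiche. Reasoning about Bayesian network classifiers. \emph{UAI}, 2003.

\bibitem{CCD} A.~Choi, H.~Chan and A.~Darwiche. On Bayesian network approximation by edge deletion. \emph{UAI}, 2005.

\bibitem{CV} Y.~Choi and G.~Van den Broeck. On robust trimming of Bayesian network classifiers. arXiv:1805.11243.

\bibitem{CJT} K.~Chubarian, J.~Joyce and Gy.~Tur\'an. Polynomial threshold functions of bounded tree-width: some explainability and complexity aspects. arXiv:2501.08297.

\bibitem{CT} K.~Chubarian and Gy.~Tur\'an. Approximating bounded tree-width Bayesian network classifiers with OBDD. \emph{PGM}, PMLR 138:113--124, 2020.

\bibitem{dCM} A.~de Colnet and S.~Mengel. Lower bounds for approximate knowledge compilation. arXiv:2011.13721.

\bibitem{DP} C.~Daskalakis and Q.~Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. arXiv:1612.03164.

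\bibitem{DHK} E.~D. Demaine, M.~Hajiaghayi and K.~Kawarabayashi. Algorithmic graph minor theory: decomposition, approximation, and coloring. \emph{FOCS}, 637--646, 2005.

\bibitem{DeVos} M.~DeVos, G.~Ding, B.~Oporowski, D.~P. Sanders, B.~Reed, P.~Seymour and D.~Vertigan. Excluding any graph as a minor allows a low tree-width 2-coloring. \emph{J. Combin. Theory Ser. B} 91, 2004.

\bibitem{DSTW} I.~Diakonikolas, R.~A. Servedio, L.-Y. Tan and A.~Wan. A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions. arXiv:0909.4727.

\bibitem{DS} Z.~Dvo\v{r}\'ak and J.-S. Sereni. On fractional fragility rates of graph classes. arXiv:1907.12634.

\bibitem{GKMSVV} P.~Gopalan, A.~Klivans, R.~Meka, D.~\v{S}tefankovi\v{c}, S.~Vempala and E.~Vigoda. An FPTAS for \#Knapsack and related counting problems. \emph{FOCS}, 2011.

\bibitem{HKMOS} N.~Halman, D.~Klabjan, M.~Mostagir, J.~Orlin and D.~Simchi-Levi. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. \emph{Math. Oper. Res.} 34, 2009.

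\bibitem{HTKY} K.~Hosaka, Y.~Takenaga, T.~Kaneda and S.~Yajima. Size of ordered binary decision diagrams representing threshold functions. \emph{Theoret. Comput. Sci.} 180, 1997.

\bibitem{MM} J.~A. Makowsky and K.~Meer. Polynomials of bounded tree-width. In \emph{Foundations of Computational Mathematics}, World Scientific, 2002.

\bibitem{Raz} I.~Razgon. On the read-once property of branching programs and CNFs of bounded treewidth. arXiv:1411.0264.

\bibitem{Ser} R.~A. Servedio. Every linear threshold function has a low-weight approximator. \emph{Comput. Complexity} 16, 2007.

\bibitem{VBL} G.~Varando, C.~Bielza and P.~Larra\~naga. Decision boundary for discrete Bayesian network classifiers. \emph{J. Mach. Learn. Res.} 16:2725--2749, 2015.

\bibitem{ZD} Y.~Zhang and A.~Darwiche. Scaling the explanation of multi-class Bayesian network classifiers. arXiv:2603.14594.

\end{thebibliography}

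\end{document}
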